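# The Sample Cost of Distributionally Robust Bayesian Experimental Design: A Maximum for Static Designs, a Sum for Adaptive Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

When the likelihood in Bayesian Experimental Design (BED) cannot be trusted, guarantees on information gain must come from data. We determine how much data is needed, up to logarithmic factors. The prior is unknown and the parameter space is arbitrary. The likelihood at each stage is only assumed to be bounded, unimodal in a bounded $p$-dimensional outcome, and $\gamma$-Hölder in a $k$-dimensional design. Finding a design, or a batch of any fixed size, whose true Expected Information Gain (EIG) is within $\varepsilon$ of the optimum takes
$$\widetilde\Theta\big(\varepsilon^{-\max\{2+k/\gamma,\ (p+1)/2\}}\big)$$
pilot experiments. Finding an $\varepsilon$-optimal adaptive policy of any fixed horizon of at least two takes
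$$\widetilde\Theta\big(\varepsilon^{-(2+k/\gamma)-(p+1)/2}\big).$$
Neither exponent depends on the horizon or the parameter dimension. Our procedures give simultaneous confidence bounds on the EIG of all batches or all policies. The static result rests on a convex ambiguity set that is valid under adaptive sampling, and on a random-set representation of the entropy of an arbitrary mixture of unimodal densities. Pointwise confidence bands of width $\varepsilon$ require the larger exponent even for a single stage.

## 1 Introduction

BED ranks experiments by the mutual information between parameter and outcome (Lindley, 1956). This quantity is computed from a model, so a wrong model can give a wrong ranking. Distributionally robust BED replaces the model by an ambiguity set.

Anonymous (2027) proposed learning this set from data, using only boundedness, unimodality and Hölder continuity in the design. Their set is a pointwise confidence band, and they bound the regret for a surrogate utility by a weighted width of the band. Their coverage argument treats a fixed target design, independently sampled designs and a known mode. They leave non-myopic design and high-dimensional outcomes open. Their assumptions raise a basic question:

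*How many experiments does it take to find a design or policy that is certifiably informative under the true data-generating process (DGP)?*

Our contributions are as follows:

- **Minimax exponents.** We answer the question for the true EIG, in every outcome dimension and at every fixed horizon. For static designs, the design exponent and the outcome exponent combine by a maximum. For adaptive policies they add.
- **An ambiguity set with small entropy diameter.** It covers the predictive density at all designs and all times under adaptive sampling. That density may have arbitrarily many modes, jumps and zeros.
- **A limit on confidence bands.** No valid band can shrink as fast as our static certificates.

**Related work** Robust criteria built around a nominal model include those of Go & Isaac (2022), Barlas et al. (2025) and Abdulsamad et al. (2026). With a known likelihood, the EIG of one design can be estimated at cost $O(\varepsilon^{-2})$ (Goda et al., 2020). Policies are commonly trained on variational bounds (Foster et al., 2021; Ivanova et al., 2021). We know of no earlier minimax rate for optimising the EIG of an unknown nonparametric likelihood. Appendix A.1 discusses the closest statistical results and credits the techniques we use.

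## 2 Sequential Bayesian Experimental Design

The outcome space $\mathcal Y\subset\mathbb R^p$ is the centred closed ball of volume one. Any bounded outcome space fits in it after rescaling. The design space is $\mathcal D=[0,1]^k$ with the maximum norm.

A *unit*, such as a patient, has a parameter $\theta\sim\pi$ in an arbitrary measurable space. It is studied in $b\ge1$ stages, and stage $h$ has a jointly measurable likelihood $q_h(y\mid\theta,d)$. Outcomes are conditionally independent given $\theta$ and the designs. Both $\pi$ and the $q_h$ are unknown.

Fix known constants $U>1$, $L>0$, $\gamma\in(0,1]$ and $r\in[1,\infty]$.

**Assumption 1 (Unimodality).** Each $q_h(\cdot\mid\theta,d)$ belongs to the class $\mathcal U$ of densities $f:\mathcal Y\to[0,U]$ whose superlevel sets $\{f>u\}$ are all convex.

**Assumption 2 (Hölder continuity in the design).** For all $h,\theta,d,d'$,
$$\|q_h(\cdot\mid\theta,d)-q_h(\cdot\mid\theta,d')\|_r\le L\|d-d'\|^\gamma .$$

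The condition of Anonymous (2027), and the case quoted in the abstract, is $r=\infty$. We assume no smoothness in $y$ or $\theta$, and no knowledge of the modes.

For a *batch* $\boldsymbol d\in\mathcal D^b$ and $y\in\mathcal Y^b$, put
$$Q_\theta(\boldsymbol d,y)=\prod_{h=1}^b q_h(y_h\mid\theta,d_h),\qquad \bar q(\boldsymbol d,y)=\mathbb E_\theta Q_\theta(\boldsymbol d,y).$$
A *policy* is a measurable map $\varphi(y)=(\varphi_1,\varphi_2(y_1),\dots,\varphi_b(y_{<b}))$ into $\mathcal D^b$. Its EIG is
$$I(\varphi)=\int_{\mathcal Y^b}\big[\mathbb E_\theta\, Q_\theta\log Q_\theta-\bar q\log\bar q\big](\varphi(y),y)\,dy. \tag{1}$$
A batch is a constant policy. With $H(f)=-\int f\log f$,
$$I(\boldsymbol d)=H(\bar q(\boldsymbol d,\cdot))-\sum_{h=1}^b\mathbb E_\theta H(q_h(\cdot\mid\theta,d_h)). \tag{2}$$

**Definition 2.1: Pilot study and sample cost.** A pilot study may recruit independent units, whose parameters stay hidden. One *experiment* selects a unit, a stage and a design, and observes one outcome. Units may be reused, and every choice may depend on the past.

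Let $N_{\rm st}(\varepsilon)$ be the least $T$ such that some study with at most $T$ experiments returns a batch with EIG within $\varepsilon$ of the best batch, with probability at least $2/3$, under every DGP satisfying Assumptions 1 and 2. Define $N_{\rm ad}(\varepsilon)$ in the same way for policies.

This covers repeated-measures studies and black-box simulators. Some reuse of units is necessary, because one observation per unit does not identify the EIG.

**Notation.** Constants $c,C>0$ depend only on $p,k,b,U,L,\gamma,r$. We write $|A|$ for volume, $f(A)=\int_Af$, and $A^\eta$ for the closed Euclidean $\eta$-neighbourhood of $A$. We take $\varepsilon=2^{-J}$ and set
$$\kappa=k/\gamma,\qquad a=(p-1)/2,\qquad \beta=1-1/r,\qquad \Lambda=\log(e/\varepsilon),\qquad \ell_*=\lceil J/\gamma\rceil .$$
The grid $\mathcal G\subset\mathcal D$ consists of the centres of the dyadic cubes of side $2^{-\ell_*}$. It has at most $2^k\varepsilon^{-\kappa}$ points.

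## 3 Proposed Distributionally Robust BED Framework

**Theorem 3.1: Minimax sample cost.** *Let*
$$\rho_{\rm st}=\max\Big\{2+\kappa,\ \frac{p+1}2+\frac\kappa r\Big\},\qquad \rho_{\rm ad}=2+\kappa+\frac{p+1}2 .$$
*For all sufficiently small $\varepsilon$,*
$$\varepsilon^{-\rho_{\rm st}}\Lambda^{-C}\le N_{\rm st}(\varepsilon)\le \varepsilon^{-\rho_{\rm st}}\Lambda^{C}\qquad(b\ge1),$$
$$\varepsilon^{-\rho_{\rm ad}}\Lambda^{-C}\le N_{\rm ad}(\varepsilon)\le \varepsilon^{-\rho_{\rm ad}}\Lambda^{C}\qquad(b\ge2).$$

For $r=\infty$, the static exponent does not depend on the outcome dimension until $p$ exceeds $3+2k/\gamma$. For example, with two Lipschitz design variables it equals $4$ for every $p\le7$. Over the same range the adaptive exponent rises from $5$ to $8$.

The upper bounds follow from Theorems 3.4 and 3.5 after dividing $\varepsilon$ by a power of $\Lambda$. The lower bounds are Theorem 3.6.

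### 3.1 Ambiguity Set Construction

The predictive density $\bar q(\boldsymbol d,\cdot)$ lies in the convex class $\mathcal M$ of all mixtures of products $f_1(y_1)\cdots f_b(y_b)$ with $f_h\in\mathcal U$. We constrain its mass on a countable family of sets, at every resolution of the design space.

**Test sets** For $p\ge2$, the convex subsets of a ball have a Hausdorff $\eta$-net of log-cardinality $O(\eta^{-a})$ (Bronshtein, 1976). For $p=1$ the bound is $O(\log(e/\eta))$. Taking inner and outer parallel sets of the net gives increasing finite families $\mathcal K_j$ of closed convex subsets of $\mathcal Y$, containing $\emptyset$ and $\mathcal Y$, with
$$\log\#\mathcal K_j\le C(j+1)2^{aj}.$$
Every convex $E\subset\mathcal Y$ has *brackets* $K^\pm\in\mathcal K_j$ such that
$$K^-\subset E\subset K^+\subset E^{2^{-j}/b},\qquad |K^+\setminus K^-|\le2^{-j}. \tag{3}$$

For $j\ge0$ and $N\ge1$, let $\mathcal A_{j,N}$ consist of the sets $V\setminus V'$, where $V$ and $V'$ are each a union of $N$ sets $K_1\times\dots\times K_b$ with $K_h\in\mathcal K_j$. For $A\in\mathcal A=\bigcup_{j,N}\mathcal A_{j,N}$, define
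$$\operatorname{len}(A)=C_0\min\{N(j+1)2^{aj}:A\in\mathcal A_{j,N}\}.$$
Since $\#\mathcal A_{j,N}\le(\#\mathcal K_j)^{2bN}$, we can fix $C_0$ so that $\sum_Ae^{-\operatorname{len}(A)}\le1$.

**Records** A *cell* $B$ of level $\ell$ is a dyadic cube of side $2^{-\ell}$ in $\mathcal D^b$. In each round the experimenter recruits a fresh unit and, using the past, chooses finitely many experiments on it. Before seeing their outcomes, the experimenter assigns one *record* to each of finitely many cells. A record for $B$ consists of $b$ of these experiments, one per stage, whose design vector lies in $B$. Records for different cells may share experiments.

After round $t$, let $n_t(B)$ be the number of records for $B$, and let $\widehat P_{t,B}$ be the empirical law of their outcome vectors.

**Definition 3.1: Multiscale ambiguity set.** Put $L'=bU^{b-1}L$. The set $\mathcal Q_t(\boldsymbol d,\alpha)$ consists of all $f\in\mathcal M$ such that
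$$|\widehat P_{t,B}(A)-f(A)|\le2^{-i}f(A)+2L'2^{-\gamma\ell}|A|^\beta+\frac{2^i x}{n_t(B)} \tag{4}$$
for every $A\in\mathcal A$, every integer $i\ge0$, and every cell $B\ni\boldsymbol d$ with $n_t(B)\ge1$. Here $\ell$ is the level of $B$, and
$$x=\operatorname{len}(A)+(kb+1)(\ell+1)+i+1+\log(2/\alpha).$$

The set is convex. Only finitely many constraints are non-vacuous, so it depends on the data through finitely many counts.

**Theorem 3.2: Coverage under adaptive sampling.** *For every sampling rule,*
$$\mathbb P\big(\bar q(\boldsymbol d,\cdot)\in\mathcal Q_t(\boldsymbol d,\alpha)\text{ for all }t\text{ and all }\boldsymbol d\in\mathcal D^b\big)\ge1-\alpha .$$

The proof is in Appendix A.2.

### 3.2 Random-set reformulation of the design utility

The constraints (4) are linear, while entropy is not. We connect them through the identity
$$z\log z=\int_0^\infty\big(e^{-sz}-1+z(1-e^{-s})\big)\frac{ds}{s^2},\qquad z\ge0. \tag{5}$$
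Both sides have second derivative $1/z$ and vanish at $0$ and $1$.

For $m\in\mathcal M$, the quantity $e^{-sm(y)}$ is the probability that $y$ escapes a Poisson union of convex sets. An entropy difference is therefore an average of differences of masses of such unions. We approximate each union at successive scales. Fine corrections have small volume, so the factor $|A|^\beta$ in (4) lets them borrow data from distant designs. This produces the maximum in $\rho_{\rm st}$.

**Theorem 3.3: Entropy diameter.** *Suppose that every cell $B\ni\boldsymbol d$ of level $\ell\le\ell_*$ satisfies*
$$n_t(B)\ge2^{-k\ell}\,\varepsilon^{-\rho_{\rm st}}\log(e/\alpha). \tag{6}$$
*Then all $f,g\in\mathcal Q_t(\boldsymbol d,\alpha)$ satisfy*
$$|H(f)-H(g)|+\int(\sqrt f-\sqrt g)^2\le C\varepsilon\Lambda^4 .$$

This statement is deterministic. Its proof is in Appendix A.3. For $b=1$, Theorems 3.2 and 3.3 need only one observation per unit.

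### 3.3 Multilevel method for robust BED

Suppose that experiments on one unit give estimates $X^0,\dots,X^J$ of a quantity $X$ that depends on the unit. Set $X^{-1}=0$. Their *multilevel average* is
$$\sum_{j=0}^J\big(\text{mean of }X^j-X^{j-1}\text{ over }4^{J-j}\text{ fresh units}\big).$$

**Algorithm 1 (Static designs).**

1. For each $\ell\le\ell_*$, recruit $\lceil2^{-k\ell}\varepsilon^{-\rho_{\rm st}}\log(e/\alpha)\rceil$ units. On each, run every stage at the centre of every dyadic cube of side $2^{-\ell}$ in $\mathcal D$. Each unit supplies a record to every cell of level $\ell$.
2. For each stage $h$ and all $d\in\mathcal G$, estimate $\mathbb E_\theta H(q_h(\cdot\mid\theta,d))$ by a multilevel average $\widehat G_h(d)$. To obtain $X^j$, run Step 1 within a single unit at stage $h$, with $(b,\varepsilon,\alpha)$ replaced by $(1,2^{-j},\alpha\varepsilon^2)$. Take the infimum of $H$ over each resulting ambiguity set.
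3. For $\boldsymbol d\in\mathcal G^b$, set
$$\widehat I(\boldsymbol d)=\inf_{f\in\mathcal Q_t(\boldsymbol d,\alpha)}H(f)-\sum_h\widehat G_h(d_h).$$
Extend $\widehat I$ by rounding to the grid, and return a maximiser.

An infimum over an empty ambiguity set is taken to be zero.

**Theorem 3.4: Certified static design.** *Algorithm 1 uses at most $C\varepsilon^{-\rho_{\rm st}}\Lambda^3\log(e/\alpha)$ experiments. With probability at least $1-C\alpha$,*
$$\sup_{\boldsymbol d\in\mathcal D^b}|\widehat I(\boldsymbol d)-I(\boldsymbol d)|\le C\varepsilon\Lambda^5\sqrt{\log(e/\alpha)} .$$

For policies, let $\psi(z)=z\log(z+\varepsilon)$.

**Algorithm 2 (Adaptive policies).**

1. At resolution $j$, estimate $q_h(\cdot\mid\theta,d)$ within a unit for every $h$ and $d\in\mathcal G$. Use the minimum-distance estimator of Lemma 5 with $\delta=2^{-j}$ and $\zeta=\alpha\varepsilon^{2+\kappa}$. Let $\widehat Q^j(\boldsymbol d,y)$ be the product of these estimates.
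2. Let $\widehat m$ and $\widehat e$ be the multilevel averages of $\widehat Q^j$ and $\psi(\widehat Q^j)$. Clip $\widehat m$ to $[0,U^b]$.
3. For policies with values in $\mathcal G^b$, set
$$\widehat I(\varphi)=\int[\widehat e-\psi(\widehat m)](\varphi(y),y)\,dy.$$
Extend $\widehat I$ by rounding, and return a maximiser, found by backward induction.

**Theorem 3.5: Certified adaptive design.** *Algorithm 2 uses at most $C\varepsilon^{-\rho_{\rm ad}}\Lambda^2\log(e/\alpha)$ experiments. With probability at least $1-C\alpha$,*
$$\sup_{\varphi}|\widehat I(\varphi)-I(\varphi)|\le C\varepsilon\Lambda^2\sqrt{\log(e/\alpha)},$$
*where the supremum is over all measurable policies.*

In both theorems, subtracting the error bound from $\widehat I$ gives a simultaneous lower confidence bound on the true EIG. The regret of the output is at most twice the error bound. The proofs are in Appendix A.4.

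### 3.4 Lower bounds

**Theorem 3.6: Necessary sample cost.** *For all sufficiently small $\varepsilon$,*
$$N_{\rm st}(\varepsilon)\ge c(\varepsilon\Lambda^2)^{-\rho_{\rm st}}\quad(b\ge1),\qquad N_{\rm ad}(\varepsilon)\ge c(\varepsilon\Lambda)^{-\rho_{\rm ad}}\quad(b\ge2).$$
*These bounds hold even if $\pi$ is known, has four atoms, and the parameter of every pilot unit is revealed.*

The gap between the exponents has a simple cause. A first experiment that shifts the posterior by $\delta$ is worth only $O(\delta^2)$ by itself. It can be worth order $\delta$ to a policy, because it can break a tie between two second experiments. Learning a policy therefore requires resolving features of the likelihood that a batch can ignore. The proof is in Appendix A.5.

### 3.5 Comparison with confidence bands

**Proposition 3.7: Width of any valid band.** *Take $b=1$ and likelihoods that do not depend on $\theta$. Suppose a sequential procedure with $T$ experiments outputs measurable functions $l\le u$. Suppose also that, for every such DGP and every $d$, the inequalities $l(\cdot\mid d)\le q_1(\cdot\mid d)\le u(\cdot\mid d)$ hold almost everywhere with probability at least $9/10$. Then, for large $T$, some DGP and some $d$ satisfy*
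$$\mathbb E\int(u-l)(y\mid d)\,dy\ge cT^{-1/\rho_{\rm ad}} .$$

A certificate proportional to band width therefore cannot achieve the static rate. In the scalar setting of Anonymous (2027), bands shrink no faster than $T^{-1/(3+\kappa)}$ in the worst case. Theorem 3.3 certifies entropy to within $T^{-1/(2+\kappa)}$, up to logarithms.

## 4 Conclusion

Unimodality and Hölder continuity suffice to certify the true EIG, whatever the parameter space, and we have identified the optimal exponents. Enlarging a batch leaves the exponent unchanged. Allowing one adaptive step raises it, and further steps do not.

The results have four limitations. The logarithmic factors are not sharp. The constants in our bounds grow exponentially with $b$. We do not claim that the algorithms are computationally efficient. Finally, for $b\ge2$ the lower bounds use likelihoods that differ between stages, whereas the upper bounds also cover identical stages.

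## Reproducibility Statement

The results are theoretical, and no numerical experiments were run. Appendices A.2–A.5 contain the proofs. Apart from textbook tools, they use only Bronshtein's theorem and the polynomial approximation facts stated in Appendix A.5.

## References

H. Abdulsamad, S. Iqbal, C. A. Naesseth, T. Matsubara, A. Corenflos. Maximin robust Bayesian experimental design. arXiv:2603.14094, 2026.

Anonymous. Distributionally robust Bayesian experimental design via confidence-band ambiguity sets. Under review, ICLR 2027.

Y. Z. Barlas, S. J. Sloman, S. Kaski. Robust experimental design via generalised Bayesian inference. arXiv:2511.07671, 2025.

S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.*, 1914.

E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

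X. Chen, Q. Lin, G. Xu. Distributionally robust optimization with confidence bands for probability density functions. *INFORMS J. Optim.*, 2022.

A. Foster, D. R. Ivanova, I. Malik, T. Rainforth. Deep adaptive design. *ICML*, 2021.

M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

J. Go, T. Isaac. Robust expected information gain for optimal Bayesian experimental design using ambiguity sets. *UAI*, 2022.

T. Goda, T. Hironaka, T. Iwamoto. Multilevel Monte Carlo estimation of expected information gains. *Stoch. Anal. Appl.*, 2020.

Y. Han, J. Jiao, T. Weissman, Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.*, 2020.

S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

N. W. Hengartner, P. B. Stark. Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.*, 1995.

D. R. Ivanova, A. Foster, S. Kleinegesse, M. U. Gutmann, T. Rainforth. Implicit deep adaptive design. *NeurIPS*, 2021.

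M. Kearns, Y. Mansour, A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

A. K. H. Kim, G. Kur, A. Guntuboyina. Convergence rates for estimating multivariate scale mixtures of uniform densities. arXiv:2410.10251, 2024.

A. K. H. Kim, R. J. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.

R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

G. Kur, Y. Dagan, A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

D. V. Lindley. On a measure of the information provided by an experiment. *Ann. Math. Statist.*, 1956.

G. Matheron. *Random Sets and Integral Geometry*. Wiley, 1975.

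P. Mineiro, S. R. Howard. Time-uniform confidence bands for the CDF under nonstationarity. *NeurIPS*, 2023.

R. Mukherjee, B. Sen. On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density. arXiv:1808.07915, 2018.

Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 2016.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A Appendix

### A.1 Related works

**Shape constraints and entropy.** The bands of Anonymous (2027) descend from Hengartner & Stark (1995) and Chen et al. (2022). Mukherjee & Sen (2018) estimate smooth functionals of a monotone density on the line. Han et al. (2020) give optimal entropy rates under smoothness in the outcome. Applied to a batch, those rates would deteriorate with its dimension $pb$.

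Kur et al. (2019) chain over convex level sets to obtain the squared Hellinger rate $n^{-2/(p+1)}$, up to a logarithm, for one log-concave density with $p\ge4$. Kim et al. (2024) study mixtures of uniform densities on anchored rectangles. With no design variable and $p\ge3$, the proof of Theorem 3.3 gives the rate $n^{-2/(p+1)}$, up to logarithms, for every mixture in $\mathcal M$.

**Techniques.** Our coverage proof is a standard supermartingale argument, in the spirit of Mineiro & Howard (2023). Poisson unions of sets are Boolean models (Matheron, 1975), and sampling the components of a mixture recalls Maurey's empirical method. Multilevel sampling is due to Heinrich (2001) and Giles (2008). Reusing one unit for all policies resembles the trajectory trees of Kearns et al. (1999). Lemma 5 is a minimum-distance argument in the style of Yatracos (1985).

The lower bounds combine hidden bumps in the design space (Kleinberg, 2004), spherical caps (as in Kim & Samworth, 2016), and moment matching (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016).

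### A.2 Proof for coverage theorem

Fix $A$, $B$ and $i$. Let $S_t$ count the records for $B$ whose outcome lies in $A$. Let $M_t$ be the sum of $\bar q(\boldsymbol d',A)$ over the design vectors $\boldsymbol d'$ of all records for $B$.

A Bernoulli variable $\xi$ with mean $z$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{z(\lambda+\lambda^2)}$ for $|\lambda|\le1$. Hence
$$\exp\{\lambda(S_t-M_t)-\lambda^2M_t\}$$
is a supermartingale for $\lambda=\pm2^{-i}$. By Ville's inequality, with probability at least $1-2e^{-x}$,
$$|S_t-M_t|\le2^{-i}M_t+2^ix\qquad\text{for all }t.$$
There are $2^{kb\ell}$ cells of level $\ell$, so the sum of $2e^{-x}$ over all $(A,B,i)$ is at most $\alpha$.

Telescoping the product $Q_\theta$ gives $\|\bar q(\boldsymbol d,\cdot)-\bar q(\boldsymbol d',\cdot)\|_r\le L'\|\boldsymbol d-\boldsymbol d'\|^\gamma$. By Hölder's inequality, every $\boldsymbol d\in B$ satisfies
$$|M_t/n_t(B)-\bar q(\boldsymbol d,A)|\le L'2^{-\gamma\ell}|A|^\beta .$$
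The last two displays imply (4) for $f=\bar q(\boldsymbol d,\cdot)$. ∎

### A.3 Proof for entropy diameter theorem

The proof uses two lemmas. Lemma 1 shows that the boundaries of the components of a mixture cannot accumulate where the mixture is small. Lemma 2 uses this to control the Poisson unions behind (5).

Write $m\in\mathcal M$ as $m(y)=\int\prod_hf_{\vartheta,h}(y_h)\,\Pi(d\vartheta)$, extended by zero outside $\mathcal Y^b$. Replace each $f_{\vartheta,h}$ by its lower semicontinuous version. Its value at $y$ is the supremum, over rational balls containing $y$, of the essential infimum on the ball. This preserves joint measurability, replaces superlevel sets by their interiors, and changes $m$ only on a null set.

For $\omega=(\vartheta,u_1,\dots,u_b)$ with $u_h\in(0,U)$, define open convex sets
$$E_\omega=\prod_h\{f_{\vartheta,h}>u_h\}\ \subset\ F_\omega=\prod_h\{f_{\vartheta,h}>\min(u_h,\tfrac12)\}.$$
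Let $\mu$ be the product of $\Pi$ and Lebesgue measure, restricted to $\{E_\omega\ne\emptyset\}$. Its mass is at most $U^b$, and
$$\mu\{\omega:y\in E_\omega\}=m(y),\qquad \mu\{\omega:y\in F_\omega\}\le(2U)^bm(y). \tag{7}$$
The inequality holds because $\{u\in(0,U):z>\min(u,\frac12)\}$ has length at most $2Uz$.

Every $f\in\mathcal U$ has $|\{f>1/2\}|\ge1/(2U)$. The inradius of a convex body is at least its volume divided by its surface area, and here the surface area is at most that of $\mathcal Y$. Thus every $F_\omega$ contains a ball of radius $2r_0$, for a constant $r_0>0$.

**Lemma 1 (Boundary density).** *Let $v_\eta(y)=\mu\{\omega:y\in E_\omega^\eta\setminus E_\omega\}$. For $\eta\in(0,1]$ and $\tau>0$,*
$$\int_{\mathbb R^{pb}}\min\Big\{1,\frac{v_\eta}{m+\tau}\Big\}\le C\eta\log(1+U^b/\tau).$$

*Proof.* **Step 1: a common core.** Use a finite $r_0$-net of $\mathcal Y^b$ to divide the indices $\omega$ into a bounded number of groups. Within each group, all $F_\omega$ contain one common open ball $O$ of radius $r_0$.

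The function $\min\{1,\cdot\}$ is subadditive, so we may treat each group separately. Restrict $\mu$ and $v_\eta$ to one group, and put $S(y)=\mu\{\omega:y\in F_\omega\}$. By (7), it suffices to prove the bound with $S$ in place of $m$. Translate so that $O$ is centred at the origin.

**Step 2: dilation.** Let $\lambda=1+2\eta/r_0$ and $F'_\omega=\lambda F_\omega$. By convexity,
$$F'_\omega\supset F_\omega+(\lambda-1)O\supset E_\omega^\eta.$$
Put $S'(y)=\mu\{\omega:y\in F'_\omega\}=S(y/\lambda)$, so that $S'\ge S$. For $z\in(0,1]$ and $X\ge0$ we have $\min\{1,X\}\le zX+1-z\le zX+\log(1/z)$. Taking $z=(S+\tau)/(S'+\tau)$ gives
$$\min\Big\{1,\frac{v_\eta}{S+\tau}\Big\}\le\frac{v_\eta}{S'+\tau}+\log\frac{S'+\tau}{S+\tau}.$$
The last term integrates to $(\lambda^{pb}-1)\int\log(1+S/\tau)$, which is at most $C\eta\log(1+U^b/\tau)$.

With $W=1/(S'+\tau)$, the coarea formula expresses the integral of the other term as
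$$\int v_\eta W=\int\mu(d\omega)\int_0^\eta du\int_{\partial E_\omega^u}W. \tag{8}$$

**Step 3: projection from the core.** Fix $K=E_\omega^u\subset F'_\omega$. For $x\in O\setminus\partial K$, radial projection of $\partial K$ onto the unit sphere about $x$ has Jacobian
$$j_x(y)=\frac{|\langle y-x,n(y)\rangle|}{|y-x|^{pb}},$$
where $n(y)$ is the unit normal. Since $|y-x|\le C$ and $O$ has a fixed radius, $\int_Oj_x(y)\,dx\ge c$. By convexity, each ray from $x$ meets $\partial K$ in at most two points with $j_x>0$. The area formula therefore gives
$$\int_{\partial K}W\le C\int_Odx\int_{\mathbb S^{pb-1}}de\ \sup\{W(y):y\in F'_\omega\cap(x+\mathbb R_+e)\}. \tag{9}$$

Fix $(x,e)$. Let $t_\omega$ be the time at which the ray leaves $F'_\omega$, and put $G(\omega)=\mu\{\omega':t_{\omega'}\ge t_\omega\}$. All the sets $F'_{\omega'}$ are convex and contain $x$. Hence $S'\ge G(\omega)$ on the part of the ray inside $F'_\omega$, and the supremum in (9) is at most $1/(\tau+G(\omega))$.

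The definition of $G$ implies $\mu\{G\le z\}\le z$ for every $z\ge0$. Therefore
$$\int\frac{\mu(d\omega)}{\tau+G(\omega)}\le\int_0^{U^b}\frac{dz}{\tau+z}=\log(1+U^b/\tau).$$
Substituting (9) into (8) and integrating over $\omega$ first completes the proof. ∎

**Lemma 2 (Chaining a Poisson union).** *Under the hypotheses of Theorem 3.3, let $m=uf+(1-u)g$ with $u\in(0,1)$, and put $\bar u=\min(u,1-u)$. For $s\in[\varepsilon,1/\varepsilon]$,*
$$\Big|\int(f-g)e^{-sm}\Big|\le C\varepsilon\Lambda^2/\bar u .$$

*Proof.* We have $m\in\mathcal M$ and $f+g\le m/\bar u$. Write $\nu=f-g$ and $\sigma=\max(1,s)$.

**Step 1: the random set.** Draw a Poisson process with intensity $s\mu$. Let $N$ be its number of points, so that $\mathbb E\max(N,1)\le C\sigma$. Let $Z$ be the union of the corresponding sets $E_\omega$. Then $\mathbb P(y\notin Z)=e^{-sm(y)}$, so
$$\int(f-g)e^{-sm}=\mathbb E\,\nu(\mathcal Y^b\setminus Z).$$
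Also $\mathbb P(y\in Z^\eta\setminus Z)=e^{-sm(y)}(1-e^{-sv_\eta(y)})$. Since $(1+z)^2e^{-z}\le2$ for $z\ge0$,
$$(1+sm)\,e^{-sm}(1-e^{-sv_\eta})\le2\min\Big\{1,\frac{v_\eta}{m+1/s}\Big\}.$$
Lemma 1, together with $m\le U^b$ when $s<1$, gives
$$\mathbb E|Z^\eta\setminus Z|\le C\eta\Lambda,\qquad \mathbb E\,m(Z^\eta\setminus Z)\le C\eta\Lambda/\sigma. \tag{10}$$

**Step 2: the chain.** Put $\eta_j=2^{-j}$, and choose $j_*\in\{0,\dots,J\}$ with $\sigma\varepsilon\le\eta_{j_*}<2\sigma\varepsilon$. Form $Z_j$ by replacing every factor of every sampled $E_\omega$ by its first admissible upper bracket in a fixed ordering of $\mathcal K_j$. By (3), $Z\subset Z_j\subset Z^{\eta_j}$. Moreover,
$$\nu(\mathcal Y^b\setminus Z)=\nu(\mathcal Y^b\setminus Z_0)+\sum_{j<j_*}\big[\nu(Z_j\setminus Z_{j+1})-\nu(Z_{j+1}\setminus Z_j)\big]+\nu(Z_{j_*}\setminus Z).$$
By (10), the last term has expected absolute value at most $C\varepsilon\Lambda/\bar u$.

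Give $\mathcal Y^b\setminus Z_0$ the index $0$, and give the two sets in the $j$th summand the index $j$. Each such set $A$ belongs to $\mathcal A_{j+1,\max(N,1)}$. With $\eta=\eta_j$,
$$\mathbb E|A|\le C\eta\Lambda,\qquad \mathbb E\,m(A)\le C\eta\Lambda/\sigma,\qquad \mathbb E\operatorname{len}(A)\le C\sigma\eta^{-a}\Lambda. \tag{11}$$
For the summands, the first two bounds follow from $A\subset Z^\eta\setminus Z$. For the first set, use $|A|\le1$ and $\mathbb E\,m(A)\le\int me^{-sm}\le1/\sigma$.

**Step 3: one design resolution per link.** For a set of index $j$, take $i=j_*-j$. Take the cell $B\ni\boldsymbol d$ of level
$$\ell=\big\lceil\gamma^{-1}\log_2(\eta^\beta/\varepsilon)\big\rceil\in[0,\ell_*].$$
These choices satisfy
$$\sigma\varepsilon/\eta\le2^{-i}\le2\sigma\varepsilon/\eta,\qquad 2^{-\gamma\ell}\le\varepsilon\eta^{-\beta},\qquad 2^{k\ell}\le2^k(\eta^\beta/\varepsilon)^\kappa.$$
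Both $f$ and $g$ satisfy (4), so
$$|\nu(A)|\le2^{-i}m(A)/\bar u+4L'2^{-\gamma\ell}|A|^\beta+2^{i+1}x/n_t(B).$$
Take expectations, and use (6), (11) and Jensen's inequality. This gives
$$\mathbb E|\nu(A)|\le C\varepsilon\Lambda\Big(\frac1{\bar u}+1+\eta^{1-a+\beta\kappa}\,\varepsilon^{\rho_{\rm st}-2-\kappa}\Big).$$
The last term in parentheses is monotone in $\eta\in[\varepsilon,1]$. Its values at the two endpoints are
$$\varepsilon^{\rho_{\rm st}-(p+1)/2-\kappa/r}\qquad\text{and}\qquad\varepsilon^{\rho_{\rm st}-2-\kappa}.$$
Both are at most one. Summing over the at most $2J+1$ sets proves the lemma. ∎

**Proof of Theorem 3.3.** Entropies on $\mathcal M$ are bounded, so we may assume $\varepsilon\le1/2$. Put $\Gamma(s)=\int_{\mathcal Y^b}(e^{-sf}-e^{-sg})$. Since $f$ and $g$ both integrate to one, (5) gives
$$H(g)-H(f)=\int_0^\infty\Gamma(s)\,\frac{ds}{s^2},\qquad |\Gamma(s)|\le\min\{1,Cs^2\}.$$
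The ranges $s<\varepsilon$ and $s>1/\varepsilon$ thus contribute at most $C\varepsilon$. On the remaining range, write
$$\Gamma(s)=-s\int_0^1du\int(f-g)e^{-s(uf+(1-u)g)}.$$
Bound the inner integral by $2$ when $\bar u<\varepsilon$, and by Lemma 2 otherwise. This gives $|\Gamma(s)|\le Cs\varepsilon\Lambda^3$, and hence $|H(f)-H(g)|\le C\varepsilon\Lambda^4$.

The ambiguity set also contains $m=(f+g)/2$. Relative entropy dominates squared Hellinger distance, so
$$\int(\sqrt f-\sqrt g)^2\le2\,\mathrm{KL}(f\|m)+2\,\mathrm{KL}(g\|m)=4H(m)-2H(f)-2H(g)\le C\varepsilon\Lambda^4 .$$
∎

### A.4 Proof for regret guarantees

**Lemma 3 (Multilevel averaging).** *Let $X,X^0,\dots,X^J$ be random functions on $\mathcal I\times\mathcal Y^b$, with $\mathcal I$ finite. Suppose $|X|\le M$ and $|X^j-X|\le M2^{-j}$ everywhere. With probability at least $1-\alpha$, the multilevel average $\widehat X$ satisfies*
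$$\int\max_{\mathcal I}|\widehat X-\mathbb EX|\,dy\le CM\varepsilon\sqrt{\Lambda\log(2\,\#\mathcal I/\alpha)} .$$

*Proof.* The means telescope, so the bias is at most $M\varepsilon$. Also $|X^j-X^{j-1}|\le3M2^{-j}$. By Hoeffding's lemma, $V=\widehat X-\mathbb E\widehat X$ is pointwise sub-Gaussian with variance proxy $s^2=9M^2\varepsilon^2(J+1)$. Thus $\mathbb Ee^{V^2/(4s^2)}\le2$. By Jensen's inequality,
$$\mathbb E\exp\Big\{\frac1{4s^2}\Big(\int\max_{\mathcal I}|V|\,dy\Big)^2\Big\}\le2\,\#\mathcal I.$$
Apply Markov's inequality. ∎

**Lemma 4 (Stability along policies).** *Let $f_h(\cdot\mid d)$ and $f'_h(\cdot\mid d)$ take values in $[0,U]$. For every policy,*
$$\int\Big|\prod_hf_h(y_h\mid\varphi_h)-\prod_hf'_h(y_h\mid\varphi_h)\Big|\,dy\le U^{b-1}\sum_h\sup_d\|f_h(\cdot\mid d)-f'_h(\cdot\mid d)\|_1. \tag{12}$$
*Moreover, rounding a policy's designs to $\mathcal G$ changes its EIG by at most $C\varepsilon\Lambda$.*

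*Proof.* Telescope the product and bound the other factors by $U$. In the $h$th term, integrate over $y_{>h}$ and then over $y_h$, on which $\varphi_h$ does not depend. This proves (12).

On $[0,U^b]$, the function $\psi$ is $C\Lambda$-Lipschitz and satisfies $0\le\psi(z)-z\log z\le\varepsilon$. Thus (1) gives
$$\Big|I(\varphi)-\int[\mathbb E_\theta\psi(Q_\theta)-\psi(\bar q)](\varphi(y),y)\,dy\Big|\le\varepsilon. \tag{13}$$
By Assumption 2 and (12), rounding changes $Q_\theta(\varphi(\cdot),\cdot)$ and $\bar q(\varphi(\cdot),\cdot)$ by at most $C\varepsilon$ in $L^1$. The second claim follows from (13). ∎

**Proof of Theorem 3.4.** Each unit at level $\ell$ in Step 1 costs $b2^{k\ell}$ experiments. Step 1 therefore costs at most $C\varepsilon^{-\rho_{\rm st}}\Lambda\log(e/\alpha)$, and it ensures (6) at every batch. By Theorems 3.2 and 3.3, with probability at least $1-\alpha$ it estimates the first term of (2) uniformly to within $C\varepsilon\Lambda^4$.

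Within a single unit, the same theorems apply with a point-mass prior. A call at resolution $j$ has uniform error at most $C2^{-j}\Lambda^4$, except with probability $\alpha\varepsilon^2$. There are at most $C\varepsilon^{-2}$ calls, so all succeed with probability at least $1-C\alpha$.

For the analysis, clip each estimate to within $C2^{-j}\Lambda^4$ of the unit's true entropy. This changes nothing when all calls succeed. Lemma 3, with $\mathcal I=\mathcal G$ and $M=C\Lambda^4$, then bounds the uniform error of each $\widehat G_h$ by $C\varepsilon\Lambda^5\sqrt{\log(e/\alpha)}$. Lemma 4 extends the bound on $\widehat I$ beyond the grid.

Since $\rho_{\rm st}\ge2$, Step 2 costs at most
$$C\sum_{j\le J}4^{J-j}\,2^{j\rho_{\rm st}}\Lambda^2\log(e/\alpha)\le C\varepsilon^{-\rho_{\rm st}}\Lambda^3\log(e/\alpha).$$
∎

**Lemma 5 (Estimation within a unit).** *Let $\delta\in(0,1]$ and $\zeta\in(0,1)$. From*
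$$n=\big\lceil C\delta^{-2}\varepsilon^{-(a+1)}(\Lambda+\log(1/\zeta))\big\rceil$$
*independent draws from $f\in\mathcal U$, one can construct $\widehat f\in\mathcal U$ such that, with probability at least $1-\zeta$,*
$$\int(|\widehat f-f|-2\delta)_+\le6U\varepsilon .$$

*Proof.* Let $\widehat P$ be the empirical law. Say that $g\in\mathcal U$ *passes* if $|\widehat P(A)-g(A)|\le\delta|A|/3$ for all $A=K\setminus K'$ with $K,K'\in\mathcal K_J$ and $|A|\ge\varepsilon$. Let $\widehat f$ be a passing density, chosen as a function of these finitely many counts. If none passes, use the uniform density.

Since $f(A)\le U|A|$, Bernstein's inequality shows that $f$ fails with probability at most $2(\#\mathcal K_J)^2e^{-cn\delta^2\varepsilon}\le\zeta$. Suppose that $f$ passes.

For $i\ge0$, let
$$D_i=\{\widehat f>(i+1)\delta\}\setminus\{f>i\delta\}.$$
Take a lower bracket of the first convex set and remove an upper bracket of the second. By (3), this gives $A\subset D_i$ with $|A|\ge|D_i|-2\varepsilon$. On $A$ we have $\widehat f-f>\delta$. If $|A|\ge\varepsilon$, the two densities could not both pass. Hence $|D_i|\le3\varepsilon$.

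At most $U/\delta$ of the sets $D_i$ are nonempty, and $(\widehat f-f-2\delta)_+\le\delta\sum_i\mathbf 1_{D_i}$. Thus $\int(\widehat f-f-2\delta)_+\le3U\varepsilon$. Exchanging $f$ and $\widehat f$ completes the proof. ∎

**Proof of Theorem 3.5.** For a function $g$ on $\mathcal G^b\times\mathcal Y^b$, define
$$\|g\|_*=\sup_\varphi\int|g(\varphi(y),y)|\,dy\ \le\ \int\max_{\boldsymbol d\in\mathcal G^b}|g(\boldsymbol d,y)|\,dy,$$
where $\varphi$ ranges over grid policies. Algorithm 2 calls Lemma 5 at most $C\varepsilon^{-2-\kappa}$ times, so all calls succeed with probability at least $1-C\alpha$.

For the analysis, clip each estimate at resolution $j$ pointwise to within $2^{1-j}$ of the unit's true likelihood. Let $\widetilde Q^j$ be the product of the clipped estimates. Then $|\widetilde Q^j-Q_\theta|\le C2^{-j}$ always. When all calls succeed, (12) also gives $\|\widehat Q^j-\widetilde Q^j\|_*\le C\varepsilon$ for every unit.

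Apply Lemma 3 with $\mathcal I=\mathcal G^b$, first to $\widetilde Q^j$ with $M=C$, and then to $\psi(\widetilde Q^j)$ with $M=C\Lambda$. Undoing the clipping adds at most $CM\varepsilon$ at each of the $J+1$ levels. Hence, with probability at least $1-C\alpha$,
$$\|\widehat m-\bar q\|_*\le C\varepsilon\Lambda\sqrt{\log(e/\alpha)},\qquad \|\widehat e-\mathbb E_\theta\psi(Q_\theta)\|_*\le C\varepsilon\Lambda^2\sqrt{\log(e/\alpha)} .$$
The Lipschitz bound on $\psi$ and (13) prove the claim for grid policies. Lemma 4 extends it to all policies.

The cost is at most
$$C\sum_{j\le J}4^{J-j}\cdot\varepsilon^{-\kappa}\cdot4^j\varepsilon^{-(a+1)}\Lambda\log(e/\alpha)\le C\varepsilon^{-\rho_{\rm ad}}\Lambda^2\log(e/\alpha).$$
∎

### A.5 Proof for lower bounds

All the constructions hide one slightly better region in the design space.

**The template.** Let $\theta=(\varsigma,\varsigma')$ be uniform on $\{\pm1\}^2$. Let $\pm E_1,\dots,\pm E_M\subset\mathcal Y$ be disjoint sets, each of volume $v$. Let $f_0$ be an even density equal to a constant $c_i$ on $\pm E_i$. For an amplitude $A>0$ and $\xi\in[-1,1]^M$, put
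$$g_\xi=A\sum_i\xi_i(\mathbf 1_{E_i}-\mathbf 1_{-E_i}).$$

Partition $\mathcal D$ into $K=K_0^k$ congruent cubes, called *arms*, each with its own vector $\xi$. On an arm with centre $d_0$, put $w(d)=1-2K_0\|d-d_0\|\in[0,1]$ and
$$q_1(\cdot\mid\theta,d)=f_0+\varsigma\,(g^\circ+w(d)g_\xi),$$
where $g^\circ$ is a fixed odd function. Later stages have uniform outcomes unless stated otherwise.

The function $w$ vanishes on the boundaries of the arms. If $\|g_\xi\|_r\le G$ for all $\xi$, then Assumption 2 holds whenever $4K_0^\gamma G\le L$. For small $G$ we may therefore take $K\asymp G^{-\kappa}$ with $K\ge20$.

Define
$$\Phi(z)=\tfrac12\big[(1+z)\log(1+z)+(1-z)\log(1-z)\big].$$
This function is even and convex on $[-1,1]$, with $0\le\Phi(z)\le z^2$. When $g^\circ=0$, the information from the first stage is
$$\sum_i2vc_i\,\Phi\big(w(d)A\xi_i/c_i\big). \tag{14}$$

Write $F_\xi=f_0+g^\circ+g_\xi$. Given a law for $\xi$, draw $\xi$ and then $n$ independent observations from $F_\xi$. Call two laws $\nu_0,\nu_1$ *$n$-close* if the resulting laws of the observations are within total variation $1/10$.

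**Lemma 6 (Hidden arm).** *Suppose $\nu_0,\nu_1$ are $n$-close. Under $\mathbb P_j$, draw the vector of arm $j$ from $\nu_1$ and the others from $\nu_0$, independently. For any study with $T\le Kn/20$ experiments, even one that sees each $\theta$, some $j$ satisfies*
$$\mathbb P_j(\text{the recommended first design lies in arm }j)\le1/5 .$$

*Proof.* Give each arm a tape of independent draws from its $F_\xi$. To simulate a first-stage experiment at $d$, read one entry from the tape of its arm. With probability $1-w(d)$, replace the entry by a draw from the known density $f_0+g^\circ$. Then multiply it by $\varsigma$. Other stages do not depend on the hidden vectors.

Let $T_j$ count the entries read from tape $j$, and let $\mathbb P_0$ use $\nu_0$ for all arms. Consider the events
$$\Omega_j=\{T_j>n\}\cup\{\text{arm }j\text{ is recommended}\}.$$
They satisfy $\sum_j\mathbb P_0(\Omega_j)\le T/n+1\le K/10$. Choose $j$ with $\mathbb P_0(\Omega_j)\le1/10$.

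The event $\Omega_j$ depends on tape $j$ only through its first $n$ entries. All other randomness is independent of that tape and has the same law under $\mathbb P_0$ and $\mathbb P_j$. Hence $\mathbb P_j(\Omega_j)\le1/5$. ∎

We use the lemma as follows. Suppose that under each $\mathbb P_j$, with probability at least $9/10$, every recommendation outside arm $j$ has regret greater than $\varepsilon$. Then any study with $T\le Kn/20$ succeeds with probability at most $3/10$ on some DGP. The sample cost therefore exceeds $Kn/20$.

**Lemma 7 (Moment matching).** *Let $g^\circ=0$ and $A\le\min_ic_i$. Let $\nu_0,\nu_1$ be the $M$-fold products of two laws on $[-1,1]$ whose first $D=\lceil\log M\rceil$ moments agree. For large $M$, they are $n$-close whenever $n\le\min_ic_i/(2vA^2)$.*

*Proof.* Condition on which pair $\pm E_i$, if any, contains each observation. The law of these labels does not depend on $\xi$. Pair $i$ receives $n_i\sim\mathrm{Bin}(n,2vc_i)$ observations. Only the side on which each one falls depends on $\xi$, and these signs have mean $\lambda_i\xi_i$, where $\lambda_i=A/c_i$.

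Relative to fair signs $s_1,\dots,s_{n_i}$, their likelihood is
$$\prod_t(1+\lambda_i\xi_is_t)=\sum_{S\subset[n_i]}(\lambda_i\xi_i)^{\#S}\prod_{t\in S}s_t .$$
Terms with $\#S\le D$ have equal averages under the two priors. By orthonormality and Cauchy–Schwarz, the squared total variation for pair $i$ is at most $\sum_{l>D}\binom{n_i}l\lambda_i^{2l}$. The expectation of this bound is at most
$$\sum_{l>D}\frac{(2nvc_i\lambda_i^2)^l}{l!}\le\frac2{(D+1)!}.$$
The pairs are conditionally independent. The total variation is thus at most $M\sqrt{2/(D+1)!}$, which tends to zero. ∎

**Approximation facts.** Let $\mathcal E_D(\chi)$ be the best uniform error in approximating a continuous function $\chi$ on a compact interval by polynomials of degree $D$. We use three known facts.

- There are two probability laws on the interval whose first $D$ moments agree and whose means of $\chi$ differ by $2\mathcal E_D(\chi)$ (Lepski et al., 1999; Wu & Yang, 2016).
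- On $[-1,1]$, $\mathcal E_D(|z|)\ge c/D$ (Bernstein, 1914).
- On $[0,1]$, $\mathcal E_D(z\log z)\ge c/D^2$ (see Wu & Yang, 2016).

On $[-1,0]$, the function $\Phi$ is $\frac12(1+z)\log(1+z)$ plus a function analytic near that interval, whose approximation error decays exponentially. Hence $\mathcal E_D(\Phi)\ge c/D^2$ on $[-1,1]$ for large $D$.

**Caps.** Let $R$ be the radius of $\mathcal Y$. A cap is the intersection of a ball with an open half-space. For small $\delta$, every centred ball with radius in $[R/2,R]$ contains $\asymp\delta^{-a}$ disjoint antipodal pairs of caps, with heights at most $R\delta$ and a common volume $v=c\delta^{a+1}$. To obtain them, choose axes separated by a large multiple of $\sqrt\delta$. For $p=1$, use the two ends of the interval. Removing any collection of caps leaves a convex set.

**Proof of Theorem 3.6.** Put $A_0=\min(U-1,1)/4$.

*Static designs, exponent $2+\kappa$.* Take $f_0=1$ and $M=1$, with $E_1$ an open half-ball. Let $g^\circ=A_0(\mathbf 1_{E_1}-\mathbf 1_{-E_1})$ and $A\le A_0$. Every likelihood is a monotone function of one coordinate, so it lies in $\mathcal U$.

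Let $\nu_0$ and $\nu_1$ be point masses at $0$ and $1$. Since $\mathrm{KL}(F_1\|F_0)\le CA^2$, they are $n$-close for some $n\asymp A^{-2}$. We may take $K\asymp A^{-\kappa}$.

The EIG is $\Phi(A_0+w(d)A\xi)$, so the centre of the special arm beats every other arm by at least $\Phi'(A_0)A$. Taking $A=C\varepsilon$ gives $N_{\rm st}(\varepsilon)\ge c\varepsilon^{-2-\kappa}$. This settles the static case for $p=1$.

*Static designs, exponent $(p+1)/2+\kappa/r$, for $p\ge2$.* Use $M\asymp\delta^{-a}$ pairs of caps of $\mathcal Y$, so that $Mv\asymp\delta$. Take $g^\circ=0$, and let $A\le1/4$ be a sufficiently small constant. Let $f_0$ equal $A$ on the caps and a normalising constant elsewhere. That constant tends to one as $\delta\to0$.

The likelihood takes values in $[0,2A]$ on the caps. Each of its nonempty superlevel sets is therefore the ball with some caps removed, and Assumption 1 holds for small $\delta$. Since $\|g_\xi\|_r\le A(2Mv)^{1/r}$, we may take $K\asymp\delta^{-\kappa/r}$ with $K\ge20$.

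Choose the moment-matched laws for $\chi=\Phi$, with $\nu_1$ having the larger mean. Lemma 7 allows $n\asymp\delta^{-(a+1)}$. By (14), the best EIG in an arm is $2vA\sum_i\Phi(\xi_i)$.

By Hoeffding's inequality, every arm's average of $\Phi(\xi_i)$ is within a quarter of the gap from its mean, except with probability $2Ke^{-cM/D^4}=o(1)$. On this event the special arm leads by at least $c\delta/D^2$. Taking $\delta=C\varepsilon\Lambda^2$ gives
$$N_{\rm st}(\varepsilon)\ge c(\varepsilon\Lambda^2)^{-(p+1)/2-\kappa/r}.$$

*Adaptive policies.* For $0\le l\le l_0=\lfloor1/(2\delta)\rfloor$, let $\mathcal Y_l$ be the centred closed ball of radius $R(1-l\delta)$. Take the caps of every $\mathcal Y_l$ with $l<l_0$. They lie in the disjoint shells $\mathcal Y_l\setminus\mathcal Y_{l+1}$. There are $M\asymp\delta^{-(a+1)}$ pairs in total, and $Mv\asymp1$.

Set $A=A_0\delta$, $g^\circ=0$, and
$$f_0=c_0+2A\sum_{l=0}^{l_0}\mathbf 1_{\mathcal Y_l}-A\sum_i\mathbf 1_{E_i\cup-E_i}, \tag{15}$$
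where $c_0$ normalises the density. For small $\delta$, all first-stage likelihoods take values in $[1-2A_0,1+2A_0]\subset[1/2,U]$.

In shell $l$, the likelihood equals $c_0+2A(l+1)$ off the caps. On the caps it lies between $c_0+2Al$ and $c_0+2A(l+1)$. Every nonempty superlevel set is thus some $\mathcal Y_l$ with caps removed, so Assumption 1 holds.

We may take $K\asymp\delta^{-\kappa}$. Choose the moment-matched laws for $\chi(z)=|z|$, with $\nu_1$ having the larger mean. Lemma 7 allows $n\asymp\delta^{-(a+3)}$.

For the second stage, put $A_1=\min(A_0,L)$. Let $z\in[0,1]$ be the first coordinate of the design, and let $y^{(1)}$ be the first coordinate of the outcome. Define
$$q_2(y\mid\theta,d)=1+\varsigma'A_1\operatorname{sign}(y^{(1)})\cdot\begin{cases}z,&\varsigma=1,\\1-z,&\varsigma=-1.\end{cases}$$
This likelihood satisfies both assumptions and does not depend on the hidden vectors.

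Fix a first design $d$. Given the first outcome $y$, the sign $\varsigma$ has posterior mean $u=w(d)g_\xi(y)/f_0(y)$, while $\varsigma'$ remains fair and independent of it. The second outcome is therefore marginally uniform, and its conditional information is
$$\frac{1+u}2\,\Phi(A_1z)+\frac{1-u}2\,\Phi(A_1(1-z)).$$
This is convex in $z$, with maximum $\Phi(A_1)(1+|u|)/2$.

The first outcome has marginal density $f_0$, and by (14) it contributes at most $2A^2$. By the chain rule, the best policy starting at $d$ has EIG
$$\frac{\Phi(A_1)}2+\Phi(A_1)\,w(d)\,vA\sum_i|\xi_i|+O(\delta^2),$$
uniformly in $d$ and $\xi$.

Hoeffding's inequality again shows that, with probability $1-o(1)$, the special arm leads by at least $c\delta/D-O(\delta^2)$. Taking $\delta=C\varepsilon\Lambda$ gives
$$N_{\rm ad}(\varepsilon)\ge c\,\delta^{-(\kappa+a+3)}\ge c(\varepsilon\Lambda)^{-\rho_{\rm ad}}.$$
∎

**Proof of Proposition 3.7.** Use the construction (15) with $\varsigma$ fixed at $1$. Let $\mathbb P_0$ have $\xi=0$ on all arms. Choose an arm that receives at most $T/K$ experiments in expectation under $\mathbb P_0$. Let $\mathbb P^i$ change only the coordinate $\xi_i$ of that arm, setting it to $1$.

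By the chain rule for relative entropy,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P^i)\le CvA^2T/K\le CT\delta^{\rho_{\rm ad}}.$$
Take $\delta=cT^{-1/\rho_{\rm ad}}$, with $c$ small enough that Pinsker's inequality bounds each total variation by $1/2$.

Fix $i$. Under $\mathbb P_0$, the band at the centre of this arm contains both $f_0$ and its $i$th perturbation with probability at least $1-\frac1{10}-\frac1{10}-\frac12=\frac3{10}$. On that event its width is at least $A$ almost everywhere on $\pm E_i$. Summing over $i$ gives
$$\mathbb E_0\int(u-l)\ge\tfrac3{10}\cdot2MvA\ge c\delta .$$
∎
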